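# Sparse Minimizing Subsequences in Limit Extremal Problems

Claude

*Autonomous unpublished manuscript*

The Shor–Polyak subgradient method with vanishing nonsummable steps is applied to a convergent sequence of quasiconvex functions on $\mathbb R^m$, with no assumption on the solution set. We find how small the total length $G(t)$ of the steps made from near-optimal points can be when the total length of all steps is $t$. Under continuous convergence $G(t)$ is at least of order $\sqrt t$, with explicit constants that are attained for $m\ge2$. If the convergence is also uniform on the feasible set, then $G(t)$ is of order $t$ for $m\le 2$, while for $m\ge3$ and nondecreasing $\varphi>0$ the bound $G(t)=O(\sqrt t\,\varphi(t))$ can occur if and only if $\int^\infty\varphi(t)^{1-m}\,dt/t<\infty$. In that case it occurs for a single convex function whose infimum is not attained.

*AMS Subj. Classification:* 90C26, 90C25, 90C31, 65K05, 52A20

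*Key Words:* limit extremal problems, Shor–Polyak subgradient method, quasiconvex functions, minimizing subsequence, continuous and uniform convergence, integral test

## 1. Introduction

In a **limit extremal problem** one has to find

$$f^*=\inf\{f(x):\ x\in X\},\qquad X\subset\mathbb R^m,\tag{1.1}$$

but at iteration $k$ only an approximation $f_k$ of $f$ is available. Without assumptions on the solution set $X^*$, the convergence theorem of Ivanov [8] guarantees near-optimal values only along a subsequence of the iterates. We determine how far this conclusion can be strengthened, that is, how sparse the subsequence can be.

We write $B(x,r)$ for a closed Euclidean ball, $\rho(x,A)$ for the distance from $x$ to $A$, $\Pi(A,x)$ for the projection of $x$ onto a closed convex set $A$, and $f_k^*$ for the infimum of $f_k$ over $X$. The value $f^*=-\infty$ is allowed. A function $h$ is **quasiconvex** if its sublevel sets are convex, and for such a function we put

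$$\mathcal D h(x):=\{\xi:\ \langle\xi,y-x\rangle\le0\text{ whenever }h(y)\le h(x)\}.$$

Our standing assumptions are those of [8]:

1) $X$ is nonempty, closed and convex;

2) each $f_k:\mathbb R^m\to\mathbb R$, $k=0,1,\dots$, is quasiconvex and upper semicontinuous;

3) $f_k$ converges **continuously** to $f:\mathbb R^m\to\mathbb R$, that is, $f_k(y_k)\to f(y)$ whenever $y_k\to y$;

4) $\mathcal Df_k(x)\ne\{0\}$ at each $x\in X$ that does not minimize $f_k$ over $X$.

The limit $f$ is then quasiconvex. It is also continuous, and the convergence is uniform on compact sets [13, Theorem 7.14]. Assumption 4 always holds for convex $f_k$.

Take $x_0\in X$ and step sizes with

$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum_{k=0}^\infty\lambda_k=\infty.\tag{1.2}$$

The Shor–Polyak method generates the points

$$x_{k+1}=\Pi\Big(X,\ x_k-\lambda_k\frac{\xi_k}{\|\xi_k\|}\Big),\qquad0\ne\xi_k\in\mathcal Df_k(x_k),\tag{1.3}$$

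with $x_{k+1}=x_k$ when the cone is trivial. We call $\lambda_k$ the length of step $k$ and put $t_n:=\sum_{k<n}\lambda_k$.

**Definition 1.1.** Let $a>f^*$. The index $k$ is **good** if $f_k(x_k)\le a$, and **bad** otherwise. The **occupation time** $G_a(t)$ is the measure of the part of $[0,t]$ covered by the intervals $[t_k,t_{k+1})$ with good $k$.

For a fixed function the method is due to Shor and Polyak [12, 14]; see Kiwiel [10] for the quasiconvex case. Ermolev and Nurminskii [6] treated limit extremal problems with compact $X$ and convex $f_k$ converging uniformly on $X$. Ivanov [8] removed compactness and convexity and replaced uniform convergence by continuous convergence. He proved that if $f_k^*\to f^*$, then $f_k(x_k)\to f^*$ along a subsequence. He obtained the whole sequence when, in addition, the $f_k$ are continuous and $X^*$ is nonempty and bounded.

The later rate estimates in [1, 7] assume a Lipschitz or Hölder condition and the existence of a solution. In [5] the time of first entrance into a sublevel set is bounded without assuming a solution, for a constant step and bounded subgradients. Occupation times weighted by the step sizes are used in [2] for bounded subgradient sequences. We know of no earlier estimate of the growth of $G_a$ for unbounded sequences, even when $f_k=f$.

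The present paper shows that the answer depends on the type of convergence. The following statements hold for every sequence (1.2).

- Under Assumptions 1–4, $G_a(t)$ is at least of order $\sqrt t$. For $m\ge2$ we find the best constants for both the lower and the upper limit of $G_a(t)/\sqrt t$ (Section 2).
- If the convergence is also uniform on $X$, then $G_a(t)$ is of order $t$ for $m\le2$, and it obeys an integral test for $m\ge3$ (Section 3).
- The test is sharp for bounds $\sqrt t\,\varphi(t)$ with nondecreasing $\varphi$ (Section 4). In particular, for $m\ge3$ and uniform convergence on $X$, the relation $G_a(t)=O(\sqrt t\,(\ln t)^\gamma)$ is possible exactly when $\gamma>1/(m-1)$.

The last example uses one convex function without minimizers, and no constraints. It therefore also limits the classical theorem of Shor and Polyak.

## 2. The occupation time under continuous convergence

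Part (i) of the next lemma is the standard estimate for the method; compare [8, (2.3)].

**Lemma 2.1.** *Let Assumptions 1–4 hold, $y\in X$, $r>0$ and $d_k:=\|x_k-y\|$.*

*(i) If $f_k<f_k(x_k)$ on $B(y,r)$, then $d_{k+1}^2\le d_k^2-(2r-\lambda_k)\lambda_k$.*

*(ii) Suppose that $f_k\le a$ on $B(y,r)$ and $\lambda_k\le\sigma<2r$ for $l\le k<n$. Let $\Lambda^+$ and $\Lambda^-$ be the sums of $\lambda_k$ over the good and the bad indices in this range. Then*

$$d_n^2+(2r-\sigma)\Lambda^-\le(d_l+\Lambda^+)^2.\tag{2.1}$$

Proof. (i) The point $x_k$ does not minimize $f_k$ over $X$, so $\xi_k\ne0$. The definition of $\mathcal Df_k(x_k)$, applied to $y+r\xi_k/\|\xi_k\|$, gives $\langle\xi_k,y-x_k\rangle\le-r\|\xi_k\|$. Now expand the square and use that the projection is nonexpansive.

(ii) We use induction on $n$. By (i), adding a bad index does not increase the left side. Adding a good index $n$ increases it by at most $2\lambda_nd_n+\lambda_n^2$. The right side then grows by at least as much, because $d_n\le d_l+\Lambda^+$ by the induction hypothesis. ∎

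For $a>f^*$ put

$$r(a):=\sup\{r:\ f<a\text{ on }B(y,r)\text{ for some }y\in X\}\in(0,\infty].$$

**Theorem 2.1.** *Under Assumptions 1–4, for every $a>f^*$,*

$$\liminf_{t\to\infty}\frac{G_a(t)}{\sqrt t}\ge\sqrt{2r(a)},\qquad\limsup_{t\to\infty}\frac{G_a(t)}{\sqrt t}\ge2\sqrt{2r(a)}.\tag{2.2}$$

Proof. It is enough to consider $t=t_n$. Let $0<r<r(a)$, and choose $r'>r$ and $y\in X$ with $f<a$ on $B(y,r')$. From some index $l$ on, Lemma 2.1 applies to this ball with $\sigma=2(r'-r)$. Hence

$$2r\,(t_n-t_l-G_a(t_n))\le(d_l+G_a(t_n))^2,\qquad d_n\le d_l+G_a(t_n).$$

The first inequality in (2.2) follows as $r\uparrow r(a)$.

For the second, we may assume that $c:=\limsup G_a(t_n)/\sqrt{t_n}$ is finite. Then so is $\beta:=\limsup d_n/\sqrt{t_n}$. Let $\beta'>\beta$. For large bad $k$,

$$d_k-d_{k+1}\ge\frac{2r\lambda_k}{d_k+d_{k+1}}\ge\frac r{\beta'}\int_{t_k}^{t_{k+1}}\tau^{-1/2}\,d\tau .$$

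For good $k$ we have $d_{k+1}\le d_k+\lambda_k$. The integral of $\tau^{-1/2}$ over the good intervals in $[0,t_n]$ is at most $2\sqrt{G_a(t_n)}=o(\sqrt{t_n})$. Summation gives

$$d_n\le G_a(t_n)-\frac{2r}{\beta'}\sqrt{t_n}+o(\sqrt{t_n}).$$

Therefore $c\ge\beta+2r/\beta'\ge2\sqrt{2r}-(\beta'-\beta)$. Let $\beta'\downarrow\beta$, and then $r\uparrow r(a)$. ∎

**Theorem 2.2.** *Let $m\ge2$, $X=\mathbb R^m$ and $f(x)=|z|$, where $z$ is the last coordinate of $x$. Fix $a>0$, a sequence (1.2) and one of the two inequalities (2.2). There exist convex functions $f_k$, satisfying Assumptions 2–4 and $f_k^*=f^*=0$, and a sequence (1.3) for which this inequality is an equality.*

Proof. Here $r(a)=a$. Let $s$ be the first coordinate; all coordinates other than $s$ and $z$ will stay zero. Put $\bar\lambda=\max_k\lambda_k$, $s_0=1+\bar\lambda$ and $z_0=0$. We use two kinds of steps.

An *outward* step uses

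$$f_k(x)=\max\{|z|,\ (|z_k|+\lambda_k)(2-s/s_k)\}.$$

It gives $s_{k+1}=s_k+\lambda_k$ and $z_{k+1}=z_k$.

An *inward* step uses

$$f_k(x)=|z|+\theta_k|s|,\qquad\theta_k=(a+\lambda_k)/s_k,$$

and a subgradient with components $\theta_k$ and $\pm1$. Its index is bad, and

$$s_k-s_{k+1}=\frac{\lambda_k\theta_k}{\sqrt{1+\theta_k^2}}\le\frac{\lambda_k(a+\lambda_k)}{s_k}.\tag{2.3}$$

Inward steps will be made only when $s_k\ge s_0$. Thus $s_k\ge1$ for all $k$, the $\theta_k$ are bounded, and an inward step gives $|z_{k+1}|\le\max\{|z_k|-c\lambda_k,\lambda_k\}$ with a fixed $c>0$.

Under each of the two rules below, the inward steps have infinite total length and $s_k\to\infty$ along them. Hence $z_k\to0$, and $f_k\to f$ uniformly on bounded sets. Let $U_n$ be the total length of the outward steps with $k<n$. Then $G_a(t_n)\le U_n$, so by Theorem 2.1 it suffices to bound $U_n$ from above.

*The lower limit.* We proceed in cycles. If cycle $i$ starts at the index $l$, put $S_i=\max\{s_0^2,\ i(s_l+t_l)\}$. Step outward until $s_k\ge S_i$, and then inward until $s_k<\sqrt{S_i}$. Both parts are finite by (1.2) and (2.3). An inward step lowers $s_k^2$ by at most $2\lambda_k(a+\lambda_k)$. So at the end of the cycle

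$$U_n\le(1+o(1))S_i,\qquad t_n\ge\frac{S_i^2-S_i}{2a+o(1)},$$

and $\liminf U_n/\sqrt{t_n}\le\sqrt{2a}$.

*The upper limit.* Step inward exactly when $s_k\ge s_0+\sqrt{2at_k}$. Then $s_n\le s_0+\bar\lambda+\sqrt{2at_n}$, and by (2.3)

$$U_n\le s_n-s_0+\sum_{k<n}\frac{\lambda_k(a+\lambda_k)}{s_0+\sqrt{2at_k}}\le(2+o(1))\sqrt{2at_n}.\qquad∎$$

## 3. The occupation time under uniform convergence

We need two geometric lemmas. The first concerns an approximate variant of the self-approaching sequences of Conroy et al. [3], who show that the exact sequences have length at most $8m$. A crude covering argument is enough for our purpose.

**Lemma 3.1.** *There is an integer $N=N(m)$ with the following property. If $H>0$ and the points $q_0,\dots,q_{N+1}\in\mathbb R^m$ satisfy*

$$\|q_l-q_i\|\le\|q_k-q_i\|+H\quad\text{for all }i<k<l,\tag{3.1}$$

*then $\|q_i-q_{N+1}\|\le10H$ for some $i\le N$.*

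Proof. Cover the unit sphere by $M$ sets of diameter at most $1/10$, and put $N=2M$. We may take $q_{N+1}=0$. Suppose that $d_i:=\|q_i\|>10H$ for all $i\le N$. Three points $q_i,q_k,q_l$ with $i<k<l\le N$ have their directions in the same covering set. Then

$$\|q_k-q_i\|+H\le|d_k-d_i|+\tfrac15\min\{d_i,d_k\}.$$

By (3.1) with last index $N+1$, the left side is at least $d_i$. This forces $d_k\ge\frac95d_i$. In the same way $d_l\ge\frac95d_k$. But (3.1) also gives $d_l-d_i\le d_k-d_i+d_i/5$, so $d_l\le\frac65d_k$, a contradiction. ∎

For a closed convex set $K\ni0$ and $j=0,1,\dots$ put

$$\delta_j(K):=\max\{\rho(x,\tfrac12K):\ x\in K\cap B(0,2^j)\},$$

$$\omega_j(K):=\min_{\|e\|=1}\ \max\{|\langle e,y\rangle|:\ y\in K\cap B(0,2^{j+3})\}.$$

At the scale $2^j$, the first number measures how far $K$ is from a cone, and the second measures its thickness. Put $\hat\delta_j(K):=\delta_j(K)$ if $\delta_j(K)>32\,\omega_j(K)$, and $\hat\delta_j(K):=0$ otherwise.

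The next proof uses a monotone integral, much as the mean width is used in [11]. The gain of a square root from viewing a convex set at distance of order one goes back to Dudley [4].

**Lemma 3.2.** *Let $m\ge3$ and $p=(m-1)/2$. For every closed convex $K\subset\mathbb R^m$ containing $0$,*

$$\sum_{j=0}^\infty\big(2^{-j}\hat\delta_j(K)\big)^p<\infty.$$

Proof. The numbers $W_i:=\int_{B(0,8)}\rho(y,2^{-i}K)\,dy$, $i\in\mathbb Z$, are nondecreasing and bounded. Hence $\sum_i(W_{i+3}-W_i)<\infty$.

Let $\hat\delta_j(K)>0$, and let $\tilde x$ attain the maximum in $\delta_j(K)$. Choose $i\le j$ with $2^{i-1}<\|\tilde x\|\le2^i$, and put

$$Q=2^{-i}K,\qquad x=2^{-i}\tilde x,\qquad\delta=2^{-i}\delta_j(K)=\rho(x,\tfrac12Q).$$

There is a unit vector $e$ such that

$$|\langle e,q\rangle|\le\delta/32\quad\text{for all }q\in Q\cap B(0,8).\tag{3.2}$$

Put $u=(x-\Pi(\frac12Q,x))/\delta$ and $\beta=\langle u,x\rangle$. We have $\langle u,q\rangle\le\beta-\delta$ on $\frac12Q$. Consequently $\delta\le\beta\le1$, and $\langle u,q\rangle\le\beta/4$ on $\frac18Q$. Projection onto a convex set containing $0$ does not increase norms, so (3.2) gives $|\langle u,e\rangle|\le1/16$.

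Let $L$ be the plane spanned by $u$ and $e$. Let $\Omega\subset B(0,8)$ consist of the points $y=\sigma x+b+v$ with

$$\tfrac12\le\sigma\le1,\qquad b\in[1,2]\,u+[0,1]\,e,\qquad v\in L^\perp,\quad\|v\|^2\le\beta/8 .$$

Since $\sigma x\in Q$, such a point satisfies

$$\rho(y,Q)\le\|b+v\|\le\|b\|+\frac\beta{16\|b\|}.$$

For $q=\Pi(\frac18Q,y)$ we have $\langle u,\sigma x-q\rangle\ge\beta/4$ and, by (3.2), $\langle e,\sigma x-q\rangle\ge-\beta/16$. Therefore

$$\rho(y,\tfrac18Q)\ge\frac{\langle b,y-q\rangle}{\|b\|}\ge\|b\|+\frac{3\beta}{16\|b\|}.$$

As $\|b\|\le3$, we obtain $W_{i+3}-W_i\ge\frac\beta{24}\operatorname{vol}\Omega$.

Let $x'$ be the projection of $x$ onto $L^\perp$. The projection of $\Omega$ onto $L^\perp$ is the $\sqrt{\beta/8}$-neighbourhood of the segment $[x'/2,x']$ in $L^\perp$. Each fibre contains a parallelogram of area at least $1/2$. The bounds on $\langle u,x\rangle$, $\langle e,x\rangle$ and $\langle u,e\rangle$ give $\|x-x'\|\le2\beta$. So if $\beta\le1/8$, the segment has length at least $1/8$. If $\beta>1/8$, its neighbourhood contains a ball of radius $1/8$. Since $\dim L^\perp=m-2$, in both cases $\operatorname{vol}\Omega\ge c\beta^{(m-3)/2}$ with $c=c(m)>0$.

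Thus $W_{i+3}-W_i\ge c\delta^p/24$. It follows that for every $j$

$$\big(2^{-j}\hat\delta_j(K)\big)^p\le\frac{24}c\sum_{i\le j}2^{(i-j)p}\,(W_{i+3}-W_i).$$

The right side is summable over $j$. ∎

**Theorem 3.1.** *Let Assumptions 1–4 hold, let $f_k\to f$ uniformly on $X$, and let $a>f^*$. If $m\le2$, then $\liminf_{t\to\infty}G_a(t)/t>0$. If $m\ge3$, then*

$$\int^\infty\Big(\frac{\sqrt t}{G_a(t)}\Big)^{m-1}\frac{dt}t<\infty.\tag{3.3}$$

Proof. *Step 1. Choice of levels.* Take $N$ from Lemma 3.1. Choose $f^*<b_0<\dots<b_N<a$ and $\epsilon>0$ with $b_i+2\epsilon\le b_{i+1}$ for $i<N$ and $b_N+\epsilon\le a$. After a translation, $0\in X$ and $f<b_0$ on $B(0,2r_0)$ for some $r_0\in(0,1]$. Fix $r\in(0,r_0]$ and put

$$K_i=\{x\in X:\ f(x)\le b_i\},\qquad Y_i=\{y\in K_i:\ B(y,r)\subset\operatorname{conv}(K_i\cup B(0,2r_0))\}.$$

Then $\frac12K_i\subset Y_i\subset Y_N$.

Choose $k_0$ such that for $k\ge k_0$ we have $\lambda_k\le r$, $|f_k-f|\le\epsilon$ on $X$, and $f_k\le b_0$ on $B(0,2r_0)$. By uniform convergence and Theorem 2.1 for a level in $(f^*,b_0)$, we can also require $f(x_{k_0})\le b_0$. Quasiconvexity gives

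$$f_k\le b_i+\epsilon\ \text{ on }B(y,r)\qquad\text{for }y\in Y_i,\ k\ge k_0.\tag{3.4}$$

Let $R=2^j$ with $j$ large. Below, $C$ denotes constants independent of $j$. Put

$$\tau_j=\max\{t:\ G_a(t)\le R/2\},\qquad I=\{n\ge k_0:\ G_a(t_n)\le R/2\}.$$

Both are finite by Theorem 2.1. If $\Lambda^-$ is the sum of $\lambda_k$ over the bad $k\in I$, then $\tau_j\le\Lambda^-+CR$. By (2.1) with $y=0$, we have $\|x_n\|\le R$ for $n\in I$. Finally, put

$$E_j=1+\max_i\ \sup\{\rho(x,Y_i):\ x\in K_i\cap B(0,R)\}\le1+R.$$

*Step 2. The iterates stay near $Y_N$.* Let $n\in I$. For $i\le N$ let $n_i$ be the last index in $[k_0,n]$ with $x_{n_i}\in K_i$. Put $n_{N+1}=n$ and $q_i=x_{n_i}$. The $n_i$ are nondecreasing. For $i\le N$ choose $y_i\in Y_i$ with $\|y_i-q_i\|\le E_j$.

If $i<N$ and $n_{i+1}<k<n$, then $f_k(x_k)>b_{i+1}-\epsilon\ge b_i+\epsilon$. By (3.4) and Lemma 2.1(i), such a step does not increase the distance to $y_i$. The step with index $n_{i+1}$ increases it by at most $1$. Hence (3.1) holds with $H=3E_j$. By Lemma 3.1, $x_n$ lies within $31E_j$ of a point of $Y_N$.

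Split $I$ into the intervals on which $\lfloor G_a(t_n)/E_j\rfloor$ is constant. There are at most $1+R/E_j$ of them, and the good steps in each have total length at most $2E_j$. On each interval apply (2.1) with $\sigma=r$ and a point $y\in Y_N$ within $31E_j$ of its first iterate. The bad steps of the interval then have total length at most $(33E_j)^2/r$. Thus

$$\tau_j\le C\,2^jE_j.\tag{3.5}$$

*Step 3. The case $m\ge3$.* If $\omega_j(K_N)\le\sqrt R$, the same bound holds for all $K_i$, and

$$E_j\le1+\max_i\delta_j(K_i)\le1+32\sqrt R+\sum_i\hat\delta_j(K_i).$$

If $\omega_j(K_N)>\sqrt R$, then $K_N\cap B(0,8R)$ has width greater than $\sqrt R$ in every direction. By John's theorem [9], a convex body contains an ellipsoid whose $m$-fold dilation about its centre covers the body. So our set contains a ball of radius $\sqrt R/(2m)$. We have $f_k\le a$ on this ball for $k\ge k_0$, and (2.1) on the whole of $I$ gives $\tau_j\le CR^{3/2}$.

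In both cases

$$4^{-j}\tau_j\le C\Big(2^{-j/2}+\sum_i2^{-j}\hat\delta_j(K_i)\Big).$$

By Lemma 3.2, $\sum_j(4^{-j}\tau_j)^p<\infty$, where $p=(m-1)/2$. Since $G_a(t)>2^{j-1}$ for $t>\tau_j$,

$$\int_{\tau_j}^{\tau_{j+1}}\frac{t^{p-1}}{G_a(t)^{2p}}\,dt\le\frac{16^p}p\,\big(4^{-j-1}\tau_{j+1}\big)^p.$$

As $\tau_j\to\infty$, summation proves (3.3).

*Step 4. The case $m\le2$.* It suffices to choose $r$ so that the $E_j$ are bounded. Indeed, (3.5) then gives $G_a(t)>2^{j-1}\ge t/C$ for $\tau_j<t\le\tau_{j+1}$.

If $K_i$ lies on a line, it is within bounded distance of $\frac12K_i$. Otherwise $m=2$, and $K_i$ contains a disc $D$ with centre $c$. We show that the inradius of $K_i\cap B(x,1)$ has a positive lower bound over $x\in K_i$. Any smaller $r$ is then suitable.

Suppose that this inradius tends to zero along points $x^\nu\in K_i$. By convexity, their distance to the union of all translates of $D$ contained in $K_i$ tends to infinity. Passing to a subsequence, $x^\nu/\|x^\nu\|$ tends to a recession direction $e$ of $K_i$. For large $\nu$, the foot $y^\nu$ of the perpendicular from $x^\nu$ to the line $c+\mathbb Re$ lies on the ray $c+\mathbb R_+e$. Since $D+\mathbb R_+e\subset K_i$, we have $\|x^\nu-y^\nu\|\to\infty$. The perpendicular segments $[x^\nu,y^\nu]$ and $[x^\nu,x^\nu+e]$ lie in $K_i$. Hence $K_i\cap B(x^\nu,1)$ contains a right triangle with unit legs, a contradiction. ∎

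**Remark 3.1.** The part of the integral (3.3) over $[t/2,t]$ tends to zero, and $G_a$ is nondecreasing. Hence $G_a(t)/\sqrt t\to\infty$ under the assumptions of Theorem 3.1. The behaviour in Theorem 2.2 is therefore a real cost of replacing uniform convergence by continuous convergence.

## 4. Sharpness of the integral test

In the example the iterates slide along the edges of a sequence of ever thinner wedges. A step that crosses an edge has to be compensated by a long zigzag outside the wedge. The first lemma places the edges so that the wedges do not interfere with one another.

**Lemma 4.1.** *Let $m\ge3$ and $p=(m-1)/2$. Let $\epsilon_1\ge\epsilon_2\ge\dots>0$ and $\sum\epsilon_j^p<\infty$. There exist numbers $\eta_j\in(0,\frac1{50}]$, $\alpha_j\in[\frac1{10},\frac15]$ and unit vectors $e_j\in\mathbb R^{m-2}$ such that $\eta_j/\epsilon_j\to\infty$, $\eta_j/2\le\eta_{j+1}\le\eta_j$, and for all $l<j$*

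$$\alpha_j\langle e_l,e_j\rangle\le\alpha_l-6\eta_j,\qquad0\le\alpha_l-\alpha_j\le6(j-l)\eta_l.\tag{4.1}$$

Proof. Choose $c_\nu>0$, $\nu\ge1$, so small that the sequence $(\min\{\epsilon_j,c_\nu\})_j$ has $\ell^p$-norm at most $2^{-\nu}$. Put

$$\epsilon_j'=\sum_\nu\min\{\epsilon_j,c_\nu\},\qquad\epsilon_j''=\max_{i\le j}2^{i-j}\epsilon_i'.$$

Then $\epsilon''\in\ell^p$, $\epsilon_j''/\epsilon_j\to\infty$ and $\epsilon_j''/2\le\epsilon_{j+1}''\le\epsilon_j''$. To obtain $\eta_j$, round $\epsilon_j''$ up to an integer power of $2$ and multiply by a fixed small constant. The three properties persist, and $\eta_1$ and $\sum\eta_j^p$ can be made as small as we wish.

For $0<\eta\le1$ let $S_\eta$ be a maximal set of unit vectors in $\mathbb R^{m-2}$ with pairwise scalar products at most $1-60\eta$. The usual covering bound gives $|S_\eta|\ge c\eta^{-(m-3)/2}=c\eta^{1-p}$, where $c=c(m)>0$.

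Split each maximal run of indices with a common value $\eta_j=\eta$ into consecutive *layers* of $|S_\eta|$ indices; the last layer of a run may be shorter. Within a layer, let the $e_j$ be distinct elements of $S_\eta$. The sum of the values $\eta$ over all layers is at most $c^{-1}\sum\eta_j^p+2\eta_1$, and we make this at most $1/60$.

Let $\alpha_j$ be constant on each layer. It equals $1/5$ on the first layer and is lowered by $6\eta$ on entering a new layer with value $\eta$. Then $\alpha_j\ge1/10$, and the second part of (4.1) holds. If $l$ and $j$ are in the same layer, the first part follows from $\alpha_j(1-60\eta_j)\le\alpha_j-6\eta_j$. Otherwise it follows from $\alpha_j\le\alpha_l-6\eta_j$. ∎

**Theorem 4.1.** *Let $m\ge3$, let $\{\lambda_k\}$ satisfy (1.2), and let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing with*

$$\int_1^\infty\frac{dt}{t\,\varphi(t)^{m-1}}<\infty.\tag{4.2}$$

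*There exist a convex function $f:\mathbb R^m\to\mathbb R$ with unattained infimum $f^*=0$ and a point $x_0$ such that, for $X=\mathbb R^m$ and $f_k=f$, the sequence (1.3) is uniquely determined and*

$$G_a(t)=o\big(\sqrt t\,\varphi(t)\big)\quad\text{for every }a>0.$$

Proof. After a homothety we may assume that $\lambda_k\le1$. We first construct the sequence, and then a function that generates it.

*Step 1. The wedges.* By (4.2), Lemma 4.1 applies to $\epsilon_j=\varphi(2^j)^{-2}$. Choose $r_j\to\infty$ with $2\le r_j\le j+1$ and $\eta_j/(r_j\epsilon_j)\to\infty$. Put $R_j=100^jR$ and $\psi_j=\eta_jR_j$, where $R\ge1$ is so large that $\psi_1\ge8$. Then $\psi_{j+1}\ge50\psi_j$.

Write $x=(s,w,z)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$, and define the convex functions

$$h_j(x)=\langle e_j,w\rangle-\alpha_js,\qquad g_j(x)=h_j(x)+\psi_j\Big(\frac{|z|}{r_j}-1\Big).$$

The $j$-th wedge is the set $\{g_j\le0\}$. We have

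$$h_j-\psi_j\le g_j\le h_j-\psi_j/2\quad\text{when }|z|\le1.\tag{4.3}$$

Let $\Gamma$ be the convex cone $\{x:\|w\|\le s/2\}$, and put

$$Z_j=\{x:\ R_j/2\le s\le3R_j,\ \ \|w-\alpha_jse_j\|\le3\psi_j,\ \ |z|\le1\}.$$

On $Z_j$ we have $h_l\le(\alpha_j\langle e_l,e_j\rangle-\alpha_l)s+3\psi_j$. By (4.1), this is at most $0$ for $l<j$. For $l>j$ it is at most $(18(l-j)+3)\psi_j\le\psi_l/2$. Hence

$$g_l\le0\ \text{ on }Z_j\quad\text{for all }l\ne j.\tag{4.4}$$

*Step 2. Sliding stages.* The sequence consists of alternating sliding and transit stages. A step in a direction $v$ means $x_{k+1}=x_k+\lambda_kv/\|v\|$. An iterate belongs to the stage in which the step from it is made.

Put $q_j=(R_j,\alpha_jR_je_j)$ and $x_0=(q_1,z_0)$ with $0<z_0<1$. Sliding stage $j$ starts at a point $y$ with $|z|\le1$ whose $(s,w)$-part is within distance $1$ of $q_j$. In particular $|h_j(y)|\le2$. Put $v=(1,e_j/2,0)$ and proceed as follows.

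- If $g_j(x_k)>0$, make a *return step* in the direction $-\nabla g_j(x_k)=(\alpha_j,\,-e_j,\,-\psi_jr_j^{-1}\operatorname{sign}z_k)$.
- If $g_j(x_k)\le0$ and $\langle v,x_k-y\rangle<R_j$, make a *forward step* in the direction $v$.
- Otherwise end the stage.

Only return steps change $z$, and they preserve $|z|\le1$. All possible differences $z_k-z_0$ lie in a countable set that does not depend on $z_0$. So we can choose $z_0$ such that $z_k\ne0$ for every $k$.

Throughout the stage, including its endpoint, the $(s,w)$-part of $x_k-y$ equals $A(1,e_j/2)+D(\alpha_j,-e_j)$. Here $A\ge0$ comes from the forward steps and $D\ge0$ from the return steps. Put

$$\Delta:=h_j(x_k)-h_j(y)=(\tfrac12-\alpha_j)A-(1+\alpha_j^2)D.$$

One step changes $h_j$ by at most $2$. Forward steps increase $h_j$, and by (4.3) they start where $h_j\le\psi_j$. Return steps decrease $h_j$, and they start where $h_j>\psi_j/2\ge4$. Therefore

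$$0\le\Delta\le\psi_j+4\le2\psi_j.\tag{4.5}$$

It follows that $D\le\frac25A$. Hence $x_k\in y+\Gamma$, and

$$A\le\langle v,x_k-y\rangle=\tfrac54A-(\tfrac12-\alpha_j)D\le\tfrac54A.$$

This scalar product grows only in forward steps, so $A\le R_j+2$. Thus $A$ and $D$ are bounded, and the stage is finite by (1.2). Since the start of the stage, $s$ has grown by $A+\alpha_jD$ and $w-\alpha_jse_j$ has changed by $\Delta e_j$. Hence $x_k\in Z_j$.

At the end of the stage $A\ge\frac45R_j$, and (4.5) gives

$$(1+\alpha_j^2)D\ge\tfrac3{10}\cdot\tfrac45R_j-\tfrac2{50}R_j=\tfrac15R_j .$$

So $D\ge R_j/6$. The forward steps of the stage have total length $A\|v\|\le2R_j$, whereas its return steps have total length at least

$$\frac{D\psi_j}{r_j}\ge\frac{\eta_jR_j^2}{6r_j}.\tag{4.6}$$

*Step 3. Transit stages.* From the endpoint of sliding stage $j$, move straight towards $(q_{j+1},z)$, keeping $z$ fixed. Stop when the distance to this target is at most $1$, and start sliding stage $j+1$. These steps are also called forward steps.

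All the $g_l$ are nonpositive at the starting point, by (4.4) and the stopping rule. They are nonpositive at the target too, because it lies in $Z_{j+1}$ and $h_{j+1}$ vanishes there. By convexity they are nonpositive on the whole segment.

Along the segment $s$ grows by between $97R_j$ and $100R_j$, while $w$ changes by at most $21R_j$. So its direction lies in $\Gamma$, and its length is at most $2R_{j+1}$.

*Step 4. The function.* Number all stages consecutively by $\nu=1,2,\dots$. Let $y_\nu$ be the first point of stage $\nu$. Let $v_\nu$ be its forward direction, scaled to have first coordinate $1$. Then $v_\nu\in\Gamma$ and its last coordinate is zero, so $\langle v_\nu,\cdot\rangle\ge0$ on $\Gamma$. By Steps 2 and 3, all iterates from stage $\nu$ on lie in $y_\nu+\Gamma\subset\Gamma$. Consequently the affine function

$$\ell_\nu(x)=\langle v_\nu,\,y_{\nu+1}-x\rangle$$

is nonpositive at all iterates of later stages. By the stopping rules, it is positive at the forward iterates of stage $\nu$.

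Choose $\kappa_\nu\in(0,\frac12]$ successively, so small that $\kappa_\nu\ell_\nu(0)\le2^{-\nu}$ and

$$\kappa_\nu\ell_\nu(x_k)\le\tfrac12\kappa_\mu\ell_\mu(x_k)\quad\text{at each forward iterate $x_k$ of each stage }\mu<\nu .$$

The functions $\kappa_\nu\ell_\nu$ are $1$-Lipschitz. Hence $F:=\sup_\nu\kappa_\nu\ell_\nu$ is finite and convex, and $F\le\frac12$ on $\Gamma$. Moreover $F>0$ everywhere, because $\ell_\nu(x)\to\infty$ for each fixed $x$.

Next choose $M_j>0$ such that $M_jg_j\ge j$ at the finitely many return iterates of sliding stage $j$. Put

$$P=\max\{0,\ \sup_jM_jg_j\},\qquad f=\max\{F,P\}.$$

Since $r_j\to\infty$ and $\psi_j\to\infty$, all but finitely many $g_j$ are negative on any given bounded set. So $P$ is locally a finite maximum, and $f$ is finite and convex.

At a forward iterate $x_k$ of stage $\nu$ we have $P(x_k)=0$. By the choice of the $\kappa_\nu$, we get $f=\kappa_\nu\ell_\nu$ near $x_k$ and $f(x_k)\le2^{-\nu}$. Thus $f^*=0$, and the infimum is not attained.

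At a return iterate $x_k$ of sliding stage $j$, (4.4) and $F(x_k)\le\frac12$ show that $f=M_jg_j$ near $x_k$, and $f(x_k)\ge j$.

In both cases $f$ is affine near $x_k$, and $-\nabla f(x_k)$ has the prescribed direction. Hence $\mathcal Df(x_k)$ is a ray, and our sequence is the only sequence (1.3) that starts at $x_0$.

*Step 5. The occupation time.* Fix $a>0$. Only finitely many return steps have good indices. Let $T_j$ be the value of $t_k$ at the end of sliding stage $j$, and let $T_j\le t\le T_{j+1}$. Summing the lengths of the forward steps gives $G_a(t)=O(R_j)$. By (4.6), $t\ge\eta_jR_j^2/(6r_j)\ge2^j$. Therefore

$$\sqrt t\,\varphi(t)\ge R_j\sqrt{\frac{\eta_j}{6r_j\epsilon_j}},$$

and the last factor tends to infinity. ∎

**Remark 4.1.** The same sequence is generated by uniformly convergent convex functions whose limit has minimizers. Put $\tilde f=\max\{P,\ \|w\|-s/2\}$ and $f_k=\max\{\tilde f,\kappa_\nu\ell_\nu\}$, where $\nu$ is the stage of $x_k$. Then $f_k=f$ near $x_k$, and $\min\tilde f=\tilde f(0)=0$. From $\ell_\nu(x)-\ell_\nu(0)\le\|w\|/2-s\le2\tilde f(x)$ we get $0\le f_k-\tilde f\le2^{-\nu}$ on $\mathbb R^m$. So the integral test stays sharp when solutions are assumed to exist.

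**Corollary 4.1.** *Let $m\ge3$, let $\{\lambda_k\}$ satisfy (1.2), and let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing. Then (4.2) holds if and only if there exist a problem satisfying Assumptions 1–4 with uniform convergence on $X$, a sequence (1.3) and a level $a>f^*$ such that $G_a(t)=O(\sqrt t\,\varphi(t))$.*

Proof. If (4.2) holds, use Theorem 4.1. Conversely, the bound on $G_a$ together with (3.3) gives (4.2). ∎

**Corollary 4.2.** *Let $\lambda_k=(k+1)^{-1/2}$. There exist a convex function $f$ on $\mathbb R^3$, bounded below but without minimizers, and a starting point with the following property. For every real $a$, only $O(n^{3/4}\ln n)$ of the first $n$ iterates of the unconstrained method satisfy $f(x_k)\le a$.*

Proof. Apply Theorem 4.1 with $\varphi(t)=1+\ln t$. It suffices to consider $a>0$. The number of good indices below $n$ is at most $\sqrt n\,G_a(t_n)$, and $t_n\le2\sqrt n$. ∎

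## References

[1] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[2] J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions, *J. Eur. Math. Soc.*, **26** (2024), 2533-2563.

[3] J. Conroy, M. Daneshvaramoli, Cameron Musco, Christopher Musco, J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs, arXiv:2611.32667 (2026).

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, **10** (1974), 227-236.

[5] N. Dwork, C. Tsao, J. Balbás, C. Coleman, J. M. Pauly. Bounds on the distance of subgradient trajectories to the optimal set, arXiv:2611.31773 (2026).

[6] Ju. M. Ermolev, E. A. Nurminskii. Limit extremal problems, *Kibernetika*, No 4 (1973), 130-132 (in Russian).

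[7] Y. Hu, J. Li, C. K. W. Yu. Convergence rates of subgradient methods for quasi-convex optimization problems, arXiv:1910.10879 (2019).

[8] V. I. Ivanov. Limit extremal problems, *Math. Balkanica (N.S.)*, **17**, Fasc. 1-2 (2003).

[9] F. John. Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York (1948), 187-204.

[10] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, **90** (2001), 1-25.

[11] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211-227.

[12] B. T. Polyak. A general method for solving extremal problems, *Soviet Math. Doklady*, **8** (1967), 593-597.

[13] R. T. Rockafellar, R. J-B Wets. *Variational Analysis*, Springer-Verlag, Berlin (1998).

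[14] N. Z. Shor. *Minimization Methods for Non-differentiable Functions*, Springer-Verlag, Berlin (1985).
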